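# ON THE ORDERING OF THE SUBSTEPS OF A DECOUPLING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system of equations with a regular solution is split into $p$ blocks. Each block has a right inverse of its Jacobian matrix at the solution, and hence a Newton-like substep. We ask whether these substeps can be arranged, with repetitions, into a q-quadratically convergent cycle. With unit step-sizes, a nilpotency test answers the question for $p=2$. For $p=3$ it is undecidable, already for the block Gauss-Seidel method on linear systems of order 112. For integer matrices of that order, even the existence of a convergent ordering is undecidable. If arbitrary real step-sizes are allowed, such a cycle exists if and only if the ranges of the right inverses span the whole space. The results are applied to reduced methods for equality constrained optimization.

**Abbreviated title:** Ordering the substeps of a decoupling method.

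**Key words:** Decoupling Method, Right Inverse, Block Gauss-Seidel Method, Quadratic Convergence, Undecidability, Step-size, Reduced Method.

**Subject classification AMS(MOS):** 65H10, 65F10, 65K05, 03D35.

## 1. Introduction

Let $F$ be a map of class $C^2$ from an open subset of $\mathbb R^n$ to $\mathbb R^n$. Let $x_*$ be a zero of $F$ at which the Jacobian matrix $J$ is nonsingular. We suppose that the equations come in $p$ blocks,

$$F_1(x)=0,\ \dots,\ F_p(x)=0, \tag{1.1}$$

and that a right inverse $A_i^-$ of $A_i:=F_i'(x_*)$ is given for each of them. These hypotheses hold throughout the paper. The *substep* on block $i$ with step-size $\rho$ is the map

$$x\longmapsto x-\rho\,A_i^-F_i(x). \tag{1.2}$$

Its derivative at $x_*$ is $I-\rho Q_i$, where $Q_i:=A_i^-A_i$ is a projector.

A *schedule* is a finite list of substeps. It is a *unit schedule* when all its step-sizes equal one, and is then written as a list of indices. Executing a schedule from left to right defines a map $\xi$. We call the schedule *exact* if $\xi'(x_*)=0$, which is equivalent to

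$$\xi(x)-x_*=O(\|x-x_*\|^2). \tag{1.3}$$

When $F$ is affine, an exact schedule takes every point to the solution.

For $p=2$, Gilbert (1987, proposition 2.2) showed that the unit schedule $(1,2)$ is exact if and only if $A_1A_2^-=0$. The second right inverse must therefore be adapted to the first block, while the first one is free. From this principle he derived the reduced method of Coleman and Conn (1982), with an arbitrary restoration operator. For general $p$, the conditions $A_iA_j^-=0$ for $i<j$ make $(1,\dots,p)$ exact. This is the mechanism behind the methods of Brown (1969) and Brent (1973).

The right inverses are often imposed, however, for instance as the solvers of coupled subsystems. The basic case is the *block Gauss-Seidel method*. There the unknowns are partitioned like the equations, and $A_i^-$ consists of $J_{ii}^{-1}$ completed by zeros. We are thus led to ask: **can a suitable schedule replace the adaptation of the right inverses?**

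Sometimes it can. For the three scalar equations

$$x^1+2x^2-4x^3=0,\qquad x^2-x^1=0,\qquad x^3-x^2=0,$$

where superscripts denote components, each of the six Gauss-Seidel sweeps has spectral radius $2$ or $1+\sqrt5$. Yet the unit schedule $(2,3,1,2,1,2,3)$ is exact.

*Section 2* settles the case of two blocks. In *Sections 3 and 4* we prove that, for three blocks, no algorithm can decide whether an exact unit schedule exists. This holds for integer matrices, where the question is equivalent to the existence of a convergent ordering (theorem 4.2). It also holds for rational matrices arbitrarily close to the identity (theorem 4.3). *Section 5* shows that step-sizes remove the difficulty: an exact schedule exists if and only if $[A_1^-\ \cdots\ A_p^-]$ is nonsingular (theorem 5.1). *Section 6* returns to constrained optimization.

The effect of the ordering on linear rates has been studied by Varga (1959) and Oswald and Zhou (2017), among others. Chazan and Miranker (1969) characterized convergence under *all* admissible orderings and delays. Kozyakin (1990) showed that the stability of desynchronized systems under all orderings has no semialgebraic criterion.

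The result closest to Section 4 is that of Paterson (1970): one cannot decide whether some product of given integer matrices vanishes. Tsitsiklis and Blondel (1997) drew its consequences for growth rates. We borrow Paterson's encoding of words and his use of a matrix of rank one. His theorem does not apply directly, because our matrices $I-Q_i$ are projectors whose coranks add up to $n$ and which have no common nonzero fixed vector. Prescribed matrices can be realized by particular schedules, but all the other schedules remain available. The main task is to show that none of these vanishes by accident.

As for Section 5, step-sizes that give finite termination are classical for Richardson's method with a positive definite matrix (see Young (1953)). They are also known for point relaxation on tridiagonal systems (Ishiwata and Muroya (1999)). We know of no such result for general blocks and right inverses.

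For a word $w=(k_1,\dots,k_r)$ and matrices $M_k$, we write $M_w:=M_{k_r}\cdots M_{k_1}$, the empty word giving the identity. We put $P_i:=I-Q_i$, so that a unit schedule $w$ is exact when $P_w=0$.

## 2. Two blocks, and orderings that depend on the iterates

With two blocks, the only freedom lies in the length of the schedule.

**Proposition 2.1.** *For $p=2$, an exact unit schedule exists if and only if $N:=A_1A_2^-A_2A_1^-$ is nilpotent.*

*Proof.* Use $(r_1,r_2):=(A_1h,A_2h)$ as coordinates of $h\in\mathbb R^n$. Then

$$P_1(r_1,r_2)=(0,\ r_2-A_2A_1^-r_1),\qquad P_2(r_1,r_2)=(r_1-A_1A_2^-r_2,\ 0).$$

On the range $\{r_2=0\}$ of $P_2$, the product $P_2P_1$ acts as $N$. Hence $(P_2P_1)^kP_2=0$ if and only if $N^k=0$. Since $P_i^2=P_i$, every $P_w$ is a factor of a product of this form. □

One might hope to do better with a nonperiodic ordering, or with one chosen from the iterates. The next proposition limits this hope. In it, $x_k$ is the point reached from $x_0$ after $k$ unit substeps.

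**Proposition 2.2.** *Suppose that $F$ is affine and that no exact unit schedule exists.*

*(i) If the $P_i$ are rational, then for almost every $x_0$, all sequences of unit substeps satisfy $\liminf\|x_k-x_*\|^{1/k}>0$.*

*(ii) If the $P_i$ are integer matrices, there is an $x_0$ from which no sequence of unit substeps converges to $x_*$.*

*Proof.* (i) Let $q$ be a common denominator of the entries of the $P_i$. If $w$ has length $k$, the nonzero matrix $P_w$ has an entry of modulus at least $q^{-k}$. In any unit cube with edges parallel to the axes, the vectors $h$ with $\|P_wh\|_\infty\le(2pq)^{-k}$ therefore form a set of measure at most $2(2p)^{-k}$. There are $p^k$ such words. By the Borel-Cantelli lemma, almost every $h=x_0-x_*$ lies in only finitely many of these sets.

(ii) Suppose that every integer vector were annihilated by some $P_w$. We could annihilate the first basis vector, then the image of the second one, and so on, which would give an exact unit schedule. Hence there is an integer vector $h$ for which all the $P_wh$ are nonzero integer vectors. Take $x_0=x_*+h$. □

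## 3. A delay line made of three blocks

Let $T_1,\dots,T_7$ and $E$ be matrices of order 7, with $E$ nonsingular, and let $t\ne0$. They will be chosen in Section 4. Put

$$\Gamma:=I-E^{-1},\qquad B_0:=0,\qquad B_k:=t\,T_kE+E-I\quad(1\le k\le7),\qquad B_8:=\Gamma, \tag{3.1}$$

and $C_j:=B_j-B_{j-1}$ for $1\le j\le8$.

The unknown is $x=(z,a,b)$, where $a=(a_1,\dots,a_8)$, $b=(b_1,\dots,b_7)$, and $z$, $a_j$, $b_j$ belong to $\mathbb R^7$. Thus $n=112$. The three blocks are

$$\begin{aligned}F_1(x)&:=z-\textstyle\sum_{j=1}^8C_ja_j,\\ F_2(x)&:=a-(z,b_1,\dots,b_7),\\ F_3(x)&:=b-(a_1,\dots,a_7).\end{aligned} \tag{3.2}$$

The matrix $J$ is block tridiagonal, with diagonal blocks $I_7$, $I_{56}$ and $I_{49}$. Denote by $[z]$ the point whose sixteen components all equal $z$. A zero of $F$ has the form $[z]$ with $(I-\Gamma)z=0$. So $J$ is nonsingular and $x_*=0$.

The unit Gauss-Seidel substeps are the assignments

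$$1:\ z\leftarrow\textstyle\sum_jC_ja_j,\qquad 2:\ a\leftarrow(z,b_1,\dots,b_7),\qquad 3:\ b\leftarrow(a_1,\dots,a_7).$$

Substeps 2 and 3 carry past values of $z$ along the line $a_1,b_1,a_2,\dots,b_7,a_8$, and substep 1 combines them.

We call *burst of length $r\ge1$* a sequence $z_0,\dots,z_r$ in $\mathbb R^7$ such that $z_1=\Gamma z_0$ and

$$z_{l+1}=B_{k_l}z_l+\sum_{j>k_l}C_j\,z_{i(l,j)}\qquad(1\le l<r), \tag{3.3}$$

for some integers $1\le k_l\le7$ and $0\le i(l,j)<l$. We say that the burst leads from $z_0$ to $z_r$. A multiple of a burst is a burst. If $r\ge2$, then (3.1) gives

$$z_2=B_{k_1}(\Gamma-I)z_0+\Gamma z_0=-t\,T_{k_1}z_0. \tag{3.4}$$

The first lemma says that the bursts of lengths one and two can be executed at will.

**Lemma 3.1.** *Each of the following transformations is achieved by a unit schedule that does not depend on the point: $(z,a,b)\mapsto[z]$, $\ [z]\mapsto[\Gamma z]$, and $[z]\mapsto[-tT_kz]$ for $1\le k\le7$.*

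*Proof.* Eight repetitions of $(2,3)$ give the first one. Substep 1 followed by the first transformation gives the second one.

For the third one, execute $(1,2)$ and then $k-1$ repetitions of $(3,2)$. At this stage $a_j=\Gamma z$ for $j\le k$ and $a_j=z$ for $j>k$. By (3.4), substep 1 now produces $-tT_kz$. Finish with the first transformation. □

The second lemma describes all the other unit schedules.

**Lemma 3.2.** *After any unit schedule has been applied to $[z_0]$, a finite, possibly empty, succession of bursts leads from $z_0$ to the component $a_1$.*

*Proof.* Call an execution of substep 2 *fresh* if substep 1 has occurred since the previous execution of substep 2, or since the start if there was none. Only fresh executions can modify $a_1$. Let $z_l$ be the value that the $l$-th one puts in $a_1$.

Give the components $a_1,b_1,\dots,b_7,a_8$ the initial label 0. The $l$-th fresh execution gives $a_1$ the label $l$. Each other component, when it is assigned, takes both the value and the label of its predecessor in the line. By induction, the labels are nonincreasing along the line, and the label of a given component never decreases.

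Let $i(l,j)$ be the label of $a_j$ just before the $(l+1)$-th fresh execution. Since $a$ is constant between two executions of substep 2,

$$z_{l+1}=\sum_jC_jz_{i(l,j)},\qquad l=i(l,1)\ge\dots\ge i(l,8).$$

Call $l$ a *rest* if $i(l,8)=l$. In particular, 0 is a rest. At a rest, $z_{l+1}=\Gamma z_l$, and no label smaller than $l$ occurs afterwards. If $l$ is not a rest, (3.3) holds with $k_l:=\max\{j:i(l,j)=l\}$. Cutting the sequence $(z_l)$ at its rests therefore divides it into bursts. □

## 4. Undecidability of the ordering problem

We start from the following question.

> **(Z)** Given integer matrices $M_1,\dots,M_5$ of order 3, an integer row $\eta$ and an integer column $v$, is there a word $w$, possibly empty, with $\eta M_wv=0$?

Problem (Z) is undecidable. Indeed, Neary (2015) proved that Post's correspondence problem is undecidable for five pairs of words $(U_k,V_k)$. That problem asks for a nonempty list of indices along which the concatenations of the $U_k$ and of the $V_k$ agree. Write the words with the digits 1 and 2, and let $\overline U$ and $|U|$ be the decimal value and the length of $U$. Put

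$$M_ky:=\big(10^{|U_k|}y^1+\overline U_ky^3,\ \ 10^{|V_k|}y^2+\overline V_ky^3,\ \ y^3\big),\qquad\eta:=(1,-1,0).$$

A solution beginning with the index $k$ exists exactly when (Z) has a positive answer for $v=M_k(0,0,1)^T$.

Write the vectors of $\mathbb R^7$ as $z=(\tau,\sigma,\alpha,\beta,y)$, with $y\in\mathbb R^3$. To the data of (Z) we associate

$$\begin{aligned}T_kz&:=(\tau,0,\alpha,0,M_ky)\qquad(1\le k\le5),\\ T_6z&:=(\tau,0,\sigma,0,\sigma v),\\ T_7z&:=(\tau,0,0,\alpha-\eta y,0).\end{aligned}$$

We also need the column $u:=(1,1,0,0,0)$ and the row $\mu$ defined by $\mu z:=\tau-3\sigma-\beta$.

A word is *framed* if it has the form $(6,w',7)$, where $w'$ contains neither 6 nor 7. In $T_wu$, the coordinate $\sigma$ vanishes unless $w$ is empty. So $(\alpha,y)$ vanishes unless $w=(6,w')$ with $w'$ as above, and $\beta$ vanishes unless $w$ is framed. Consequently,

$$\mu T_wu=\begin{cases}\eta M_{w'}v&\text{if }w=(6,w',7)\text{ is framed},\\-2&\text{if }w\text{ is empty},\\1&\text{otherwise.}\end{cases} \tag{4.1}$$

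Finally, for a parameter $\kappa\notin\{0,1/2\}$, we take

$$E:=I+\kappa\,u\mu,\qquad\text{so that}\qquad\Gamma=\frac{\kappa}{1-2\kappa}\,u\mu. \tag{4.2}$$

Bursts of length two now apply the letters $T_k$. A burst of length one evaluates $\mu$ and returns to the line spanned by $u$. The longer bursts will be controlled by the following property.

> **(H)** If $z$ is reached from $u$ by bursts of length at least two, one of which has length at least three, then $\mu z\ne0$.

**Lemma 4.1.** *If (H) holds, system (3.2) has an exact unit schedule if and only if (Z) has a positive answer.*

*Proof.* If the answer is positive, (4.1) and (4.2) give a framed word $w$ with $\Gamma T_w\Gamma=0$. Lemma 3.1 turns this product into an exact unit schedule.

If the answer is negative, (3.4), (4.1) and (H) show that $\mu z\ne0$ for every $z$ reached from $u$ by bursts of length at least two, including $z=u$. Such a $z$ is nonzero, and a burst of length one takes it to a nonzero multiple of $u$. By induction, no succession of bursts leads from $u$ to 0. By lemma 3.2, no unit schedule annihilates $[u]$. □

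We shall obtain (H) in two ways. The first one uses invariant cones.

**Theorem 4.2.** *Consider the block Gauss-Seidel method for nonsingular integer matrices $J$ of order 112 that are block tridiagonal with diagonal blocks $I_7$, $I_{56}$, $I_{49}$. The following properties are equivalent, and no algorithm decides them:*

*(i) an exact unit schedule exists;*

*(ii) some sequence of unit substeps converges to the solution from every starting point;*

*(iii) from every starting point, some sequence of unit substeps converges to the solution.*

*Proof.* Clearly (i) implies (ii), which implies (iii). Proposition 2.2 shows that (iii) implies (i).

Multiplying the data of (Z) by positive rationals changes neither the answer nor the validity of lemma 4.1. So we may suppose that $\|v\|_2\le0.1$, $\|\eta\|_2\le1$ and $\|M_k\|_2\le1$. Take $\kappa=1$, and an integer $t\ge10^5$ such that the $tT_k$ are integer matrices. Then $E=I+u\mu$, $\Gamma=-u\mu$, and $J$ is an integer matrix. It remains to prove (H).

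Put $\nu(z):=|\alpha|+|\beta|+\|y\|_2$ and $\|z\|:=|\tau|+|\sigma|+\nu(z)$, and introduce the cones

$$K(\delta,\theta):=\{z:\ \tau\ne0,\ |\sigma|\le\delta|\tau|,\ \nu(z)\le\theta|\tau|\}.$$

Each $T_k$ preserves $\tau$, sets $\sigma$ to zero, and satisfies

$$\nu(T_kz)\le\max\big(1.1|\sigma|,\ |\alpha|+\|y\|_2\big). \tag{4.3}$$

Hence

$$T_ku\in K(0,1.1),\qquad T_kK(0.01,\theta)\subset K(0,\theta)\quad\text{for }\theta=0.9\text{ and }\theta=1.1. \tag{4.4}$$

We next show that

$$z\in K(0.01,1.1)\ \Longrightarrow\ T_kEz\in K(0,0.8)\ \text{ and }\ |\tau(T_kEz)|\ge0.87\,|\tau(z)|. \tag{4.5}$$

Normalize $\tau=1$ and put $e:=\mu z\in[-0.13,2.13]$. Then $Ez=(1+e,\sigma+e,\alpha,\beta,y)$ and $1+e\ge1.97-|\beta|\ge0.87$. On this interval of values of $e$,

$$1.1|\sigma+e|\le1.1(0.01+|e|)\le0.8(1+e).$$

Moreover, $|\alpha|+\|y\|_2\le1.1-|\beta|\le0.8(1.97-|\beta|)\le0.8(1+e)$. With (4.3), this proves (4.5).

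We also need some bounds. From $\|T_k\|\le1.1$ and $\|u\mu\|\le6$ we get $\|B_k\|\le8t$ and $\|C_j\|\le16t$. If $z=u$ or $z\in K(0.01,1.1)$, then $\|z\|\le2.5|\tau|$ and $\|u\mu z\|\le5|\tau|$.

Now take a burst of length $r\ge2$ with $z_0=u$ or $z_0\in K(0.01,1.1)$, and write $\tau_l:=|\tau(z_l)|$. We claim that, for $2\le l\le r$,

$$z_l\in K(0.01,1.1)\quad\text{and}\quad\|z_i\|\le5\tau_l/t\ \text{ for all }i<l. \tag{4.6}$$

For $l=2$, this follows from (3.4) and (4.4), since $\tau_2=t\tau_0$. Suppose that it holds for some $l<r$, and put $h:=tT_{k_l}Ez_l$. By (4.5), $h\in K(0,0.8)$ and $|\tau(h)|\ge0.87\,t\tau_l$. By (3.1) and (3.3),

$$\|z_{l+1}-h\|\le5\tau_l+7\cdot16t\cdot5\tau_l/t=565\,\tau_l\le0.007\,|\tau(h)|.$$

It follows that $z_{l+1}\in K(0.01,0.9)$ and $\tau_{l+1}\ge t\tau_l/2$, which gives (4.6) for $l+1$.

Starting from $u$, bursts of length at least two therefore always end in $K(0.01,1.1)$. Those of length at least three end in $K(0.01,0.9)$. By (4.4), bursts of length two preserve this smaller cone. On it, $|\mu z|\ge0.07|\tau|>0$. This proves (H). □

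Those matrices have large entries, and one might suspect that instability causes the undecidability. It does not. If $\|J-I\|_\infty\le\epsilon<1$ and the diagonal blocks are identities, no unit substep increases the sup-norm of the error. Each unit schedule that visits every block multiplies this norm by at most $\epsilon$. In this situation we obtain (H) from congruences.

**Theorem 4.3.** *Fix a rational $\epsilon\in\,]0,1[$. For rational matrices $J$ with the block structure of theorem 4.2 and with $\|J-I\|_\infty\le\epsilon$, no algorithm decides whether the block Gauss-Seidel method has an exact unit schedule.*

*Proof.* Keep the integer data of (Z). For a positive integer $s$ prime to 6, take

$$\kappa:=\frac2{3s},\qquad t:=\frac1{6s},\qquad q:=18s^2,\qquad\hat E:=3sE=3sI+2u\mu.$$

Let $R$ be the ring of the rationals whose denominator is prime to 6. The matrices $\Gamma=2u\mu/(3s-4)$ and

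$$qB_k=T_k\hat E+12s\,u\mu\qquad(1\le k\le7)$$

have their entries in $R$, and so have the $qC_j$.

Consider a burst of length at least two with $z_0\in R^7$, and put $\hat z_l:=-6s\,q^{l-2}z_l$ for $l\ge2$. Then $\hat z_2=T_{k_1}z_0$ by (3.4). For $l\ge2$, (3.3) becomes

$$\hat z_{l+1}=qB_{k_l}\hat z_l+\sum_{j>k_l}qC_j\,\big(-6s\,q^{l-2}z_{i(l,j)}\big).$$

If $i=i(l,j)\le1$, the vector in parentheses lies in $6R^7$, since $z_0$ and $z_1$ are in $R^7$. If $2\le i<l$, it equals $q^{l-i}\hat z_i$. By induction, $\hat z_l\in R^7$ and

$$\hat z_{l+1}\equiv T_{k_l}\hat E\,\hat z_l\pmod 6.$$

A vector $z$ as in (H) is therefore a nonzero multiple of some $\hat z\in R^7$ with

$$\hat z\equiv T_{w_d}\hat E\,T_{w_{d-1}}\cdots\hat E\,T_{w_1}u\pmod6,$$

where $d\ge2$ and the words $w_i$ are nonempty. Let $w$ be the concatenation of $w_1,\dots,w_d$. Since $\hat E\equiv I$ modulo 2 and $\hat E\equiv-u\mu$ modulo 3, we get

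$$\mu\hat z\equiv\mu T_wu\pmod2,\qquad\mu\hat z\equiv\pm\prod_{i=1}^d\mu T_{w_i}u\pmod3.$$

If $w$ is not framed, (4.1) gives $\mu\hat z\equiv1$ modulo 2. If $w$ is framed, none of its proper factors $w_i$ is framed, and (4.1) gives $\mu\hat z\equiv\pm1$ modulo 3. So (H) holds, and lemma 4.1 applies.

To finish, multiply the unknowns $z,a_1,b_1,\dots,a_8$ and their equations by $1,\epsilon,\epsilon^2,\dots,\epsilon^{15}$ respectively. This conjugates $J$ and the $P_i$ by one diagonal matrix, so it preserves exactness. In blocks 2 and 3, the absolute row sums of $J-I$ become $\epsilon$. In block 1 they are at most $\epsilon^{-15}\sum_j\|C_j\|_\infty$. Since the $C_j$ tend to zero as $s\to\infty$, we can compute an $s$ for which this is at most $\epsilon$. □

By proposition 2.2, when such a matrix has no exact unit schedule, no rule for choosing the blocks gives even r-superlinear convergence, except from a null set of starting points.

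In both theorems, the length of the shortest exact unit schedule has no computable bound in terms of $J$, since otherwise enumeration would decide the question. The undecidability extends to every $p>3$ by adding independent scalar equations.

## 5. Exact schedules with step-sizes

We now allow arbitrary step-sizes in (1.2). Three classical facts about a real Lie algebra $\mathfrak g$ of matrices will be used.

**(L1)** If $Q_1,\dots,Q_p$ generate $\mathfrak g$, every $\exp Y$ with $Y\in\mathfrak g$ is a finite product of matrices $\exp(\theta Q_i)$ with $\theta$ real (Jurdjevic and Sussmann (1972)).

**(L2)** If $\mathfrak g$ acts irreducibly, it is the direct sum of its centre and of the semisimple algebra $\mathfrak s:=[\mathfrak g,\mathfrak g]$ (Bourbaki (1971), §6).

**(L3)** Let $\mathfrak s$ be semisimple and let $H\in\mathfrak s$ be such that $\operatorname{ad}H$ is diagonalizable over $\mathbb R$. Then $H$ belongs to a Cartan subspace $\mathfrak a$, which is abelian. The Weyl group of $\mathfrak a$ is a finite group of linear maps of $\mathfrak a$, induced by inner automorphisms of $\mathfrak s$, whose only common fixed vector is 0 (Helgason (1978), chapters VII and IX).

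**Theorem 5.1.** *For any $p$ and any right inverses, an exact schedule exists if and only if $A^-:=[A_1^-\ \cdots\ A_p^-]$ is nonsingular. The step-sizes can then be taken in $]-\infty,1]$.*

*Proof.* If a nonzero row $\zeta$ satisfies $\zeta A^-=0$, then $\zeta(I-\rho Q_i)=\zeta$ for all $i$ and $\rho$. No schedule can then be exact.

Suppose that $A^-$ is nonsingular. Then so is $\sum_iQ_i=A^-J$. Take a maximal chain $\mathbb R^n=X_0\supset X_1\supset\dots\supset X_r=\{0\}$ of distinct subspaces invariant under all the $Q_i$. It suffices to find, for each $l$, a schedule whose derivative induces zero on $X_{l-1}/X_l$. Executing these schedules for $l=1,\dots,r$ will give an exact one.

Fix such a quotient, and keep the notation $Q_i$ for the induced projectors. They generate a Lie algebra $\mathfrak g$ that acts irreducibly. Their sum is nonsingular, so one of them, say $Q$, is nonzero.

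By (L2), $Q=D+H$ with $D$ central and $H\in\mathfrak s$. Commutators have zero trace, so $\operatorname{tr}D=\operatorname{tr}Q>0$. The kernel of $D$ is thus a proper invariant subspace, and $D$ is nonsingular.

From $Q^2=Q$ we get $(\operatorname{ad}Q)^3=\operatorname{ad}Q$. Hence $\operatorname{ad}H$, which equals $\operatorname{ad}Q$ on $\mathfrak s$, is diagonalizable over $\mathbb R$. Let $H_1,\dots,H_d$ be the orbit of $H$ under the Weyl group given by (L3). If $H=0$, take $d=1$ and $H_1=0$. These matrices commute, and their sum is zero because the Weyl group fixes it.

We have $H_j=S_jHS_j^{-1}$, where $S_j$ is a product of exponentials of elements of $\mathfrak s$. As $S_j$ commutes with $D$, the matrices

$$\Pi_j:=S_jQS_j^{-1}=D+H_j$$

are commuting projectors with nonsingular sum $dD$. The product $\Pi:=\prod_j(I-\Pi_j)$ satisfies $\Pi_j\Pi=0$ for every $j$. Summing over $j$ gives $D\Pi=0$, so that

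$$\prod_{j=1}^dS_j(I-Q)S_j^{-1}=0. \tag{5.1}$$

By (L1), $S_j$ and $S_j^{-1}$ are products of matrices $\exp(\theta Q_i)=I-(1-e^\theta)Q_i$. Therefore the product in (5.1) is induced by a schedule whose step-sizes are at most one. □

The condition of theorem 5.1 always holds for the block Gauss-Seidel method, where $A^-$ is block diagonal. It also holds for the Moore-Penrose inverses, where $A^-=J^T\operatorname{diag}\big((A_iA_i^T)^{-1}\big)$.

A negative step-size $\rho$ may be replaced by the two positive step-sizes $2$ and $2-\rho$ on the same block, without changing the derivative. Step-sizes in $[0,1]$, however, are not enough. For the equations $x^1-2x^2=0$ and $x^2-2x^1=0$, such Gauss-Seidel substeps never leave the set $\{x^1\ge1,\ x^2\ge1\}$.

## 6. Application to reduced methods for constrained optimization

Consider the minimization of $f$ subject to $m<n$ constraints $c(x)=0$, under assumptions A and B of Gilbert (1987). In particular, the data are smooth, $A_*:=c'(x_*)$ is surjective, and the columns of $Z(x)^-$ form a smooth basis of the null space of $c'(x)$. If $L_*$ is the Hessian of the Lagrangian at the solution, then $G_*:=Z_*^{-T}L_*Z_*^-$ is positive definite. The reduced gradient $g(x):=Z(x)^{-T}\nabla f(x)$ satisfies $g'(x_*)=Z_*^{-T}L_*$.

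Suppose that $c$ consists of $p$ groups $c_i$, and that we only have a right inverse $A_i^-$ of each $A_i:=c_i'(x_*)$. The available substeps are the partial restorations and the tangent step:

$$x\mapsto x-\rho A_i^-c_i(x),\qquad x\mapsto x-\rho Z_*^-G_*^{-1}g(x). \tag{6.1}$$

Let $W$ be the matrix of order $m$ with blocks $A_iA_j^-$. Its diagonal blocks are identities.

**Proposition 6.1.** *The substeps (6.1) have an exact schedule if and only if $W$ is nonsingular. They have an exact unit schedule if and only if, in addition, the block Gauss-Seidel method for $W$ has one.*

*Proof.* Let $\Delta_i$ be the coordinate projector of $\mathbb R^m$ on the $i$-th group, and let $\Phi$ be the derivative of a substep at $x_*$. For a tangent step, $A_*\Phi=A_*$. For a restoration, $A_*\Phi=(I-\rho W\Delta_i)A_*$.

Since $A_*$ is surjective, an exact schedule gives a vanishing product of matrices $I-\rho W\Delta_i$. Conversely, such a product gives a list of restorations whose derivative maps $\mathbb R^n$ into the null space of $A_*$. The derivative of the unit tangent step vanishes on this space, so appending that step gives an exact schedule.

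If $W$ is singular, a nonzero row $\zeta$ with $\zeta W=0$ is fixed by all these matrices, and no product vanishes. Otherwise $I-\rho W\Delta_i=W(I-\rho\Delta_iW)W^{-1}$, and the $I-\rho\Delta_iW$ are the Gauss-Seidel matrices of $W$. This proves the second assertion, and theorem 5.1 gives the first one. □

With two groups of constraints, proposition 2.1 therefore decides whether an exact unit schedule exists. With three groups the question is undecidable, even for strictly convex quadratic programs with $n-m=1$. Indeed, take $J$ as in Section 4 and minimize $\|x\|_2^2+\omega^2$ over $(x,\omega)\in\mathbb R^{113}$ subject to $Jx=0$. With the coordinate injections as right inverses, $W=J$.

## 7. Conclusion

We have examined whether the right inverses of a decoupling method must be adapted to one another when the substeps may be repeated and reordered. With unit step-sizes, the systems for which a schedule achieves (1.3) are described by a nilpotency condition when there are two blocks. From three blocks on, no algorithm recognizes them. With free step-sizes, adaptation is never necessary, provided that the ranges of the right inverses span the space.

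The last result is an existence theorem. Its step-sizes depend on the Jacobian matrices at the solution, and we have no bound on the length of the schedule. Our undecidability proofs use nonsymmetric matrices and blocks of size greater than one. They leave open the case of symmetric positive definite matrices and that of scalar blocks.
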